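# Tchebycheff Scalarization by Loss Weighting: Convergence Rates without Parameter Momentum or Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The cheapest multi-objective optimizers keep one parameter vector and take one gradient step on a weighted sum of the losses. Smooth Tchebycheff scalarization (Lin et al., 2024) was proposed to solve the Tchebycheff problem at this cost. However, its $O(1/T)$ guarantee relies on parameter momentum, and its stochastic version was left open. We show that choosing the weights well is sufficient. For smooth, convex, Lipschitz objectives with exact gradients, momentum on the $m$ weights alone gives error $O(1/T)$ at the last iterate. For convex Lipschitz objectives with stochastic subgradients and bounded noisy losses, fixed-share weights and an annealed learning rate give expected last-iterate error $\tilde O(1/\sqrt T)$ at a prescribed horizon $T$. This rate is optimal up to logarithms. Without convexity, the two methods reach $\epsilon$-stationarity in $O(\epsilon^{-3})$ steps (smooth, exact) and $\tilde O(\epsilon^{-6})$ steps (weakly convex, stochastic). The stochastic results follow from a descent theorem that asks only for small interval regret of the weights. They therefore also hold for the minimizing variable of unmodified stochastic gradient descent ascent, when the maximization is concave over a compact convex set.

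## 1. Introduction

A model is often trained on several losses that cannot all be small at once. The Tchebycheff (TCH) scalarization minimizes the largest weighted loss. Unlike a weighted sum, it can select any weakly Pareto optimal trade-off (Choo & Atkins, 1983). Its drawback is that a maximum is harder to optimize than a sum.

Lin et al. (2024) replace the maximum by a log-sum-exp. A gradient step on this smooth Tchebycheff (STCH) scalarization costs as much as one on a weighted sum. They contrast this with adaptive gradient methods, which need $m$ backward passes, and with smoothed minimax methods, which store a second model. Two gaps remain.

First, the $O(1/\epsilon)$ iteration bound for STCH uses an accelerated method, which itself stores a second parameter vector. Gradient descent on STCH with a constant step needs $\Omega(1/\epsilon^2)$ iterations (Proposition 3.1).

Second, putting minibatch losses into a log-sum-exp biases the gradient. The usual remedy is a primal-dual method. Its guarantee concerns the average of all past models, rather than the model being trained.

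This work closes both gaps by changing only the loss weights and the learning rate.

| Setting | Standard loss weighting | Classical methods with extra parameter vectors | Loss weighting (this work) |
|---|---|---|---|
| Smooth convex, exact | $\epsilon^{-2}$, or $\epsilon^{-1.58}$ with long steps | $\epsilon^{-1}$ | $\epsilon^{-1}$, last iterate |
| Smooth non-convex, exact | $\epsilon^{-4}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| Convex, stochastic | $\epsilon^{-4}$ | $\epsilon^{-2}$, averaged iterate | $\epsilon^{-2}$, last iterate |
| Weakly convex, stochastic | $\epsilon^{-8}$ | $\epsilon^{-6}$ | $\epsilon^{-6}$ |

*Table 1. Oracle calls for the TCH problem with Lipschitz objectives, up to logarithms. Convex rows measure suboptimality and the others measure stationarity. Stochastic rows assume bounded loss estimates. Sources are given in Section 2.*

Our contributions are as follows.

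- We show that momentum can be moved from the parameters to the $m$ weights, even for nonlinear objectives. This gives the first two rows of Table 1.
- We prove that projected stochastic subgradient descent decreases the Moreau envelope of a weakly convex TCH objective, up to an error controlled by the interval regret of the weights. This gives the last two rows. The third row is optimal in $\epsilon$ up to logarithms, even among methods with unlimited memory.
- We deduce the same two stochastic bounds for ordinary gradient descent ascent with a compact convex dual set.

## 2. Preliminaries and Related Work for Multi-Objective Optimization

Let $f_1,\dots,f_m$, with $m\ge2$, be objectives on a closed convex set $\mathcal X\subseteq\mathbb R^n$. Fix a preference $\lambda$ in the simplex $\Delta^{m-1}$ and a reference point $z^*$. Write
$$F_i(x)=\lambda_i(f_i(x)-z_i^*),\qquad F_w=\sum_i w_iF_i,\qquad g(x)=\max_iF_i(x)=\max_{w\in\Delta^{m-1}}F_w(x).$$
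Thus $g$ is the TCH scalarization. All regularity constants refer to the $F_i$, and $\|\cdot\|$ is the Euclidean norm. For $a\in\mathbb R^m$, let
$$\Psi_\mu(a)=\mu\log\sum_ie^{a_i/\mu},\qquad \sigma_\mu(a)=\nabla\Psi_\mu(a)\in\Delta^{m-1}.$$
The STCH scalarization is $\Psi_\mu(F(x))$, where $F=(F_1,\dots,F_m)$.

**Definition 2.1 (Loss Weighting).** *A loss-weighting method iterates*
$$x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_td_t),\tag{1}$$
*where $d_t$ is a gradient or stochastic subgradient of $F_{w_t}$ at $x_t$. The steps $\eta_t$ are fixed in advance. The weights $w_t\in\mathbb R^m_+$ are computed from observed loss values, using $O(m)$ stored numbers.*

Such a method has no momentum buffer, anchor point or averaged model. Gradient descent on STCH is the case $w_t=\sigma_\mu(F(x_t))$.

A function is *$\rho$-weakly convex* if adding $\frac\rho2\|x\|^2$ makes it convex. Every $L$-smooth function is $L$-weakly convex, and taking maxima preserves weak convexity.

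**Definition 2.2 (Moreau Envelope and Stationarity).** *For $\rho$-weakly convex $g$ and $\tau>0$ with $\rho\tau<1$, let*
$$\phi_\tau(x)=\min_{y\in\mathcal X}\Big\{g(y)+\frac{\|y-x\|^2}{2\tau}\Big\}.$$
*The point $x$ is $\epsilon$-stationary if $\|\nabla\phi_\tau(x)\|\le\epsilon$, where $\tau$ is a fixed multiple of $1/\rho$.*

If $\hat x$ is the minimizer, then $\nabla\phi_\tau(x)=(x-\hat x)/\tau$ is a subgradient at $\hat x$ of $g$ restricted to $\mathcal X$ (Davis & Drusvyatskiy, 2019). Unlike Pareto stationarity, this criterion takes the preference into account.

**Weighting Methods.** Adaptive gradient methods compute their weights from all $m$ gradients (Sener & Koltun, 2018). Averaging the weights over time appears in Zhou et al. (2022), and updating them from successive losses appears in FAMO (Liu et al., 2023). Those works do not give rates for the TCH objective. Sagawa et al. (2020) and Liu et al. (2024) use exponential weights for the worst loss. Their $O(1/\sqrt T)$ guarantees, like those of Nemirovski et al. (2009), are for averages of iterates.

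**Baselines with One Parameter Vector.** The subgradient method needs $O(\epsilon^{-2})$ steps in the convex case and $O(\epsilon^{-4})$ in the weakly convex case (Davis & Drusvyatskiy, 2019). Applying the silver step sizes of Altschuler & Parrilo (2025) to STCH gives $O(\epsilon^{-1.58})$. With noisy losses, estimating the worst objective before each step multiplies the convex bound by $\tilde O(\epsilon^{-2})$. Two-timescale stochastic gradient descent ascent has the bound $O(\epsilon^{-8})$ for smooth nonconvex-concave problems (Lin, Jin & Jordan, 2020).

**Methods with Extra Parameter Vectors.** The third column of Table 1 lists, in order, the bounds of Nesterov (2005), Drusvyatskiy & Paquette (2019), Nemirovski et al. (2009), and Rafique et al. (2022). Special cases allow better bounds. Karmarkar et al. (2026) obtain $\tilde O(\epsilon^{-2/3})$ for linear objectives on a ball. Zhang et al. (2020) obtain $O(\epsilon^{-2})$ for non-convex finite maxima under strict complementarity. Pan et al. (2026) give sharp deterministic bounds for general nonconvex-concave problems.

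## 3. Momentum on the Weights

Throughout this section $\mathcal X=\mathbb R^n$, and losses and gradients are exact.

### 3.1. Smoothing Alone Does Not Accelerate

**Proposition 3.1 (Lower Bound for Fixed Smoothing).** *For every $T\ge1$ and all $\eta,\mu>0$, there are two affine $1$-Lipschitz functions $F_1,F_2$ on $\mathbb R$ and a point $x_1\in[-1,1]$ with the following property. The function $g$ is minimized at $0$, and gradient descent on $\Psi_\mu(F(x))$ with step $\eta$ satisfies*
$$g(x_{T+1})-g(0)\ge\frac1{22\sqrt T}.$$

*Proof sketch.* A small step is slow. A large step oscillates unless $\mu$ is large, and a large $\mu$ shifts the minimizer. See Appendix A.1. ∎

### 3.2. Smooth Tchebycheff Scalarization with Weight Momentum

We evaluate the STCH weights at a prediction of the next loss vector, and average them over time.

> **Algorithm 1: STCH with Weight Momentum**
>
> **Input:** $x_1$, step $\eta$, and schedules $\beta_t,\gamma_t,\mu_t$. Set $w_0=0$ and $\ell_0=F(x_1)$.
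>
> **For** $t=1,2,\dots$:
> 1. $\ell_t=F(x_t)$
> 2. $p_t=\sigma_{\mu_t}\big(\ell_t+\gamma_t(\ell_t-\ell_{t-1})\big)$
> 3. $w_t=(1-\beta_t)w_{t-1}+\beta_tp_t$
> 4. $x_{t+1}=x_t-\eta\nabla F_{w_t}(x_t)$

Each iteration uses one forward and one backward pass. Only $\ell_t$ and $w_t$ are carried over, besides the parameters.

For affine objectives, averaging weights is the same as averaging gradients. Algorithm 1 is then a relative of the accelerated perceptron (Soheili & Peña, 2012; Ji et al., 2021), with the optimistic prediction of Rakhlin & Sridharan (2013). For nonlinear objectives, the old weights multiply the *current* gradients, so this equivalence fails. The point of our analysis is that convexity gives the discrepancy a favorable sign. It acts like the Hessian-driven damping of Attouch et al. (2016).

### 3.3. Convergence Properties

**Theorem 3.2 (Last-Iterate Rate).** *Let every $F_i$ be convex, $L$-smooth and $G$-Lipschitz. Run Algorithm 1 with*
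$$0<\eta\le\frac1{12L},\qquad \beta_t=\frac4{t+3},\qquad\gamma_t=\frac{t-1}t,\qquad\mu_t=\frac{5\eta G^2}t.$$
*Then, for every $T\ge1$ and $y\in\mathbb R^n$,*
$$g(x_{T+1})-g(y)\le\frac{\|x_1-y\|^2}{2\eta T}+\frac{7\eta G^2\log m}{T}.$$

*Proof sketch.* We follow $\Psi_\mu(t\ell_{t+1})$ with $\mu=5\eta G^2$. The prediction error is controlled by the increments of $t\nabla F_{w_t}(x_t)$. Weight momentum and co-coercivity supply a negative term that cancels it. See Appendix A.2. ∎

The first term is the usual bound for gradient descent on a fixed weighted sum. The smoothing schedule depends on neither $T$ nor the target accuracy. If a minimizer lies within distance $R$ of $x_1$, the choice $\eta=\min\{1/(12L),R/(4G\sqrt{\log m})\}$ gives error at most
$$\frac{6LR^2+4GR\sqrt{\log m}}{T}.$$

**Theorem 3.3 (Non-Convex Objectives).** *Let every $F_i$ be $L$-smooth and $G$-Lipschitz, and suppose $\delta=g(x_1)-\inf g<\infty$. Run Algorithm 1 with $0<\eta\le1/(12L)$, $\beta_t=4L\eta$, $\gamma_t=1$ and $\mu_t=8L\eta^2G^2$. Let $T\ge1/(2L\eta)$ be even, and let $t$ be uniform on $\{T/2+1,\dots,T\}$. Then*
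$$\mathbb E\|\nabla\phi_{1/(2L)}(x_t)\|^2\le\frac{96\delta}{\eta T}+256(1+7\log m)(L\eta G)^2.$$
*For $0<\epsilon\le G$, a suitable $\eta$ makes this at most $\epsilon^2$ with*
$$T=O\Big(\frac{G\sqrt{\log m}}{\epsilon}\Big(1+\frac{L\delta}{\epsilon^2}\Big)\Big).$$

*Proof sketch.* The same cancellation bounds the weighted gradients. Summation by parts then shows that the weights concentrate on nearly worst objectives. See Appendix A.3. ∎

The index $t$ can be drawn before the run, so no earlier iterate has to be saved.

## 4. Stochastic Tchebycheff Optimization

Let $\mathcal H_t$ be the history before the $t$-th oracle call. It determines $x_t\in\mathcal X$ and $w_t\in\Delta^{m-1}$.

**Assumption 4.1.** Each $F_w$ is $G$-Lipschitz and $\rho$-weakly convex on $\mathcal X$. The direction in (1) satisfies $\mathbb E[\|d_t\|^2\mid\mathcal H_t]\le G^2$. Its mean $\bar d_t=\mathbb E[d_t\mid\mathcal H_t]$ is a subgradient, in the sense that
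$$F_{w_t}(y)\ge F_{w_t}(x_t)+\langle\bar d_t,y-x_t\rangle-\tfrac\rho2\|y-x_t\|^2\qquad\text{for all }y\in\mathcal X.$$

No smoothness is required. We divide time into blocks of $K=2^J$ steps, with $J\ge1$, and keep the learning rate constant within each block. Nothing is reset between blocks.

### 4.1. Weights with Small Interval Regret

We use the adaptive regret of Hazan & Seshadhri (2009) in the following form.

**Definition 4.2 (Interval Regret).** *The weights have interval regret $B$ if, for every block with first index $t_0$ and every interval $I$ in that block,*
$$\mathbb E\Big[\max_w\sum_{t\in I}F_w(x_t)-\sum_{t\in I}F_{w_t}(x_t)\ \Big|\ \mathcal H_{t_0}\Big]\le B.$$

The fixed-share rule of Herbster & Warmuth (1998) has this property.

> **Algorithm 2: Stochastic Loss Weighting**
>
> **Input:** $x_1$, steps $\eta_t$, block length $K$, and $\mu$. Set $w_1=\mathbf 1/m$.
>
> **For** $t=1,2,\dots$:
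> 1. From one minibatch, obtain losses $\hat\ell_t$ and a stochastic subgradient $d_t$ of $F_{w_t}$ at $x_t$.
> 2. $x_{t+1}=\Pi_{\mathcal X}(x_t-\eta_td_t)$
> 3. $w_{t+1}=(1-\frac1K)\,\sigma_\mu(\hat\ell_t+\mu\log w_t)+\frac1{Km}\mathbf 1$

**Lemma 4.3 (Regret of Fixed Share).** *Suppose $\hat\ell_t\in[0,U]^m$ and $\mathbb E[\hat\ell_t\mid\mathcal H_t]=F(x_t)$. Let $\Lambda=\log(4mK)$ and $\mu=U\sqrt{K/(8\Lambda)}$. Then Algorithm 2 has interval regret $B=U\sqrt{2K\Lambda}$.*

This estimate is standard, and Appendix A.4 includes its proof. The minibatch may have size one, and $\hat\ell_t$ and $d_t$ may be correlated.

### 4.2. Descent from Interval Regret

A regret bound ordinarily controls only an average of the iterates. Our main theorem shows that regret on every interval also controls the iterate itself.

**Theorem 4.4 (Descent from Interval Regret).** *Suppose Assumption 4.1 holds and the weights have interval regret $B$. Consider a block with step $\eta$ that moves $x$ to $x^+$. Put $\tau=80\eta K$ and suppose $\rho\tau\le1/80$. Conditionally on the start of the block,*
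$$\mathbb E\,\phi_\tau(x^+)\le\phi_\tau(x)-\frac{\eta K}9\|\nabla\phi_\tau(x)\|^2+\frac J{20}\Big(\frac BK+\eta G^2\Big).$$

*Proof sketch.* The obstacle is that the iterates might circle around a good average. We decompose their variance over dyadic time scales. At each scale, motion between adjacent windows is charged to the value of $g$ at the window means. Those values are in turn charged to progress toward the proximal point of $x$. Hence either the block approaches that point, or $x^+$ is near a block mean with a low value. Both cases decrease the envelope. See Appendix A.5. ∎

Lin, Jin & Jordan (2020) also combine blocks with the Moreau envelope. They bound the motion within a block by its worst case $\eta GK$, which forces a much smaller learning rate. The dyadic argument replaces that bound.

### 4.3. Convergence Properties

**Theorem 4.5 (Stochastic Last-Iterate Rate).** *Suppose Assumption 4.1 holds with $\rho=0$, the weights have interval regret $B$, and $g$ has a minimizer $x^*$ with $\|x_1-x^*\|\le R$. Run $S=1+\lceil361\log K\rceil$ blocks, using the step*
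$$\eta^{(j)}=\frac{R}{100G\sqrt{JK}}\Big(\frac{360}{361}\Big)^j$$
*in block $j=0,\dots,S-1$. With $T=SK$,*
$$\mathbb E\,g(x_{T+1})-g(x^*)\le\frac54GR\sqrt{\frac JK}+\frac{JSB}{20K}.$$
*For Algorithm 2 under the conditions of Lemma 4.3, this is*
$$O\left(\frac{GR\log T+U(\log T)^{5/2}\sqrt{\log(mT)}}{\sqrt T}\right).$$

*Proof sketch.* The decrease in Theorem 4.4 pays for shrinking $\tau$ by a constant factor per block. After $S$ blocks the envelope is uniformly close to $g$. See Appendix A.6. ∎

The rate $1/\sqrt T$ cannot be improved even for one objective (Nemirovski & Yudin, 1983). Last-iterate bounds for a single convex function are due to Shamir & Zhang (2013), and decaying schedules make them optimal (Jain et al., 2019). Those arguments need unbiased subgradients of the function being minimized. Our oracle does not provide these for $g$.

**Theorem 4.6 (Stochastic Non-Convex Objectives).** *Suppose Assumption 4.1 holds with $\rho>0$, the weights have interval regret $B$, and $\delta=g(x_1)-\inf_{\mathcal X}g<\infty$. Set $\tau=1/(80\rho)$ and use the constant step $\eta=\tau/(80K)$. For $j$ uniform on $\{0,\dots,S-1\}$,*
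$$\mathbb E\|\nabla\phi_\tau(x_{jK+1})\|^2\le\frac{57600\rho\delta}S+\frac{2880\rho JB}K+\frac{JG^2}{2K}.$$
*For Algorithm 2 under the conditions of Lemma 4.3, suitable $S$ and $K$ make this at most $\epsilon^2$ with*
$$SK=\tilde O\left(\Big(1+\frac{\rho\delta}{\epsilon^2}\Big)\Big(1+\frac{G^2}{\epsilon^2}+\frac{\rho^2U^2}{\epsilon^4}\Big)\right).$$

*Proof.* Sum Theorem 4.4 over the blocks. Use $\phi_\tau(x_1)\le g(x_1)$, $\phi_\tau\ge\inf_{\mathcal X}g$ and $\eta K/9=\tau/720$. For the second statement, substitute $B=U\sqrt{2K\Lambda}$ and make each term at most $\epsilon^2/3$. ∎

## 5. Minimax and Constrained Optimization

**Gradient Descent Ascent.** The proofs of Theorems 4.4–4.6 use neither the simplex nor linearity in $w$. They apply to any family $F_w$ with $g=\max_wF_w$.

**Corollary 5.1 (Stochastic Gradient Descent Ascent).** *Let $\mathcal W$ be a compact convex Euclidean set of diameter $D$. Let $F_w(x)$ be continuous, concave in $w\in\mathcal W$, and satisfy Assumption 4.1. Alongside (1), update*
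$$w_{t+1}=\Pi_{\mathcal W}\Big(w_t+\frac D{H\sqrt K}h_t\Big).$$
*Here $\mathbb E[h_t\mid\mathcal H_t]$ is a supergradient of $w\mapsto F_w(x_t)$ at $w_t$, and $\mathbb E[\|h_t\|^2\mid\mathcal H_t]\le H^2$. Then Theorems 4.4–4.6 hold with $B=2DH\sqrt K$.*

The proof is in Appendix A.4. In the convex-concave case, annealing the descent step therefore gives last-iterate primal error $\tilde O((GR+DH)/\sqrt T)$. In the weakly convex case, constant steps give complexity $\tilde O(\epsilon^{-6})$. This improves the $O(\epsilon^{-8})$ bound of Lin, Jin & Jordan (2020) for the same algorithm, and it does not need smoothness.

The corollary makes no claim that $w_t$ converges. It is thus consistent with the known cycling of gradient descent ascent. Convergence of both variables on unconstrained problems requires negative steps (Shugart & Altschuler, 2025).

**Constraints.** Suppose we add convex constraints $c_1,\dots,c_k\le0$ to a convex problem. Let $x^*$ be a constrained minimizer with multiplier $\nu\ge0$, so that $g+\sum_j\nu_jc_j\ge g(x^*)$ on $\mathcal X$. Set $c_0=0$ and choose $\alpha\ge1+\|\nu\|_1$. The exact penalty $\tilde g=\max_{i,j}(F_i+\alpha c_j)$ is again a finite maximum. It equals $g(x^*)$ at $x^*$, and
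$$\tilde g(x)-g(x^*)\ge\max\Big\{g(x)-g(x^*),\ \max_{0\le j\le k}c_j(x)\Big\}.$$
Whenever the functions $F_i+\alpha c_j$ satisfy their assumptions, Theorems 3.2 and 4.5 therefore bound both suboptimality and constraint violation at the last iterate.

## 6. Conclusion, Limitation, and Future Work

**Conclusion.** In all four settings of Table 1, loss weighting attains, up to logarithms, the rates classically obtained with parameter momentum, anchoring or averaging.

**Limitation.** We claim optimality only for the dependence on $T$ in Theorem 4.5, and only up to logarithms. That theorem needs the horizon in advance. The non-convex results give stationarity rather than global optimality. The constants are not optimized, and we report no experiments.

**Future Work.** Our analysis does not cover adaptive optimizers such as Adam. It also keeps one weight vector per preference, so it does not directly apply to learning a whole Pareto set.

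## A. Detailed Proofs

We repeatedly use Hoeffding's lemma: if a random variable $Z$ lies in an interval of length $b$, then $\mu\log\mathbb Ee^{Z/\mu}\le\mathbb EZ+b^2/(8\mu)$.

### A.1. Proof of Proposition 3.1

Put $a=1/(4\sqrt T)$. In each case below, $\min g=g(0)=0$.

**Case 1: $\eta\le4a$.** Take $F_{1,2}(x)=\pm2ax$ and $x_1=1$. Each step has length at most $2a\eta\le1/(2T)$. Hence $x_{T+1}\ge1/2$ and $g(x_{T+1})\ge a$.

**Case 2: $\eta>4a$ and $\mu\le\eta/4$.** Take $F_{1,2}(x)=\pm x$. The iteration map $\psi(x)=x-\eta\tanh(x/\mu)$ is odd and continuous. By concavity of $\tanh$ on $[0,1]$,
$$\psi(a)\le a-\eta\tanh(4a/\eta)\le a-4a\tanh 1<-a.$$
Every point of $[-a,a]$ therefore has a preimage in $[-a,a]$. Some $x_1$ in this interval gives $x_{T+1}=a$.

**Case 3: $\mu>\eta/4>a$.** By the intermediate value theorem, some $b\in(0,1)$ satisfies $b=\exp(-(1+b)a/(2\mu))$. This equation implies $b\ge1/e$. Take $F_1(x)=x$ and $F_2(x)=-bx$. Then $x_1=-a/2$ is a fixed point of the iteration, and $g(x_1)=ab/2\ge1/(8e\sqrt T)\ge1/(22\sqrt T)$. ∎

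### A.2. Proof of Theorem 3.2

**Lemma A.1 (Prediction Inequality).** *Let $a,b,c\in\mathbb R^m$, $p=\sigma_\mu(b)$ and $c-b=u+r$. Then*
$$\Psi_\mu(c)-\Psi_\mu(a)\le\langle p,c-a\rangle+\frac{\|u\|_\infty^2}{2\mu}+\max_ir_i-\min_ir_i.$$

*Proof.* Convexity gives $\Psi_\mu(b)-\Psi_\mu(a)\le\langle p,b-a\rangle$. Hoeffding's lemma gives
$$\Psi_\mu(c)-\Psi_\mu(b)=\mu\log\sum_ip_ie^{(u_i+r_i)/\mu}\le\langle p,u\rangle+\frac{\|u\|_\infty^2}{2\mu}+\max_ir_i.$$
Add the two inequalities and use $\langle p,r\rangle\ge\min_ir_i$. ∎

Subtracting the same constant from all $F_i$ does not change the algorithm, so assume $g(y)=0$. Put $\mu=5\eta G^2$, $d_t=\nabla F_{w_t}(x_t)$, $d_0=0$ and $D_t=td_t$. Define
$$\Sigma_1=\sum_{t=1}^Tt\|d_t\|^2,\qquad\Sigma_2=\sum_{t=1}^T\|D_t-D_{t-1}\|^2.$$
Since $\beta_1=1$, every $w_t$ with $t\ge1$ lies in the simplex. Moreover,
$$4p_t=(t+3)w_t-(t-1)w_{t-1}.\tag{2}$$

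**Step 1: Prediction Error.** Apply Lemma A.1 with
$$a=(t-1)\ell_t,\qquad b=t\ell_t+(t-1)(\ell_t-\ell_{t-1}),\qquad c=t\ell_{t+1}.$$
Then $\sigma_\mu(b)=p_t$. Expanding $F_i$ at $x_t$, convexity and smoothness give
$$(c-b)_i=-\eta\langle\nabla F_i(x_t),D_t-D_{t-1}\rangle+r_i,$$
where $0\le r_i\le\frac{L\eta^2}2\big(t\|d_t\|^2+(t-1)\|d_{t-1}\|^2\big)$. Sum over $t$, using $\Psi_\mu(0)=\mu\log m$ and $\Psi_\mu(T\ell_{T+1})\ge Tg(x_{T+1})$:
$$Tg(x_{T+1})\le\mu\log m+\sum_t\langle p_t,\ell_t\rangle+\sum_tt\langle p_t,\ell_{t+1}-\ell_t\rangle+L\eta^2\Sigma_1+\frac\eta{10}\Sigma_2.\tag{3}$$

**Step 2: The First Sum.** By (2) and summation by parts,
$$4\sum_t\langle p_t,\ell_t\rangle=\sum_t\big(3\langle w_t,\ell_t\rangle+t\langle w_t,\ell_t-\ell_{t+1}\rangle\big)+T\langle w_T,\ell_{T+1}\rangle.$$
Convexity gives $\langle w_t,\ell_t-\ell_{t+1}\rangle\le\eta\|d_t\|^2$. Since $F_{w_t}(y)\le0$, it also gives
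$$\langle w_t,\ell_t\rangle\le\langle d_t,x_t-y\rangle=\frac{\|x_t-y\|^2-\|x_{t+1}-y\|^2}{2\eta}+\frac\eta2\|d_t\|^2.$$
Using $t+\frac32\le\frac52t$, we obtain
$$4\sum_t\langle p_t,\ell_t\rangle\le\frac{3\|x_1-y\|^2}{2\eta}+\frac52\eta\Sigma_1+Tg(x_{T+1}).\tag{4}$$

**Step 3: The Second Sum.** Let $v_t=(t-1)\big(\nabla F_{w_{t-1}}(x_t)-d_{t-1}\big)$. Smoothness and (2) give
$$4t\langle p_t,\ell_{t+1}-\ell_t\rangle\le-\eta\langle D_t-D_{t-1},D_t\rangle+\eta\langle v_t,D_t\rangle-(3-2L\eta)\eta t\|d_t\|^2.$$
Co-coercivity of $\nabla F_{w_{t-1}}$ between $x_{t-1}$ and $x_t$ gives $\langle v_t,D_{t-1}\rangle\le-\|v_t\|^2/(L\eta)$. This also holds for $t=1$, where $v_1=0$. Consequently,
$$\langle v_t,D_t\rangle\le\|v_t\|\,\|D_t-D_{t-1}\|-\frac{\|v_t\|^2}{L\eta}\le\frac{L\eta}4\|D_t-D_{t-1}\|^2.$$
Also, $\sum_t\langle D_t-D_{t-1},D_t\rangle=\frac12\|D_T\|^2+\frac12\Sigma_2$. Hence
$$4\sum_tt\langle p_t,\ell_{t+1}-\ell_t\rangle\le-(3-2L\eta)\eta\Sigma_1-\Big(\frac12-\frac{L\eta}4\Big)\eta\Sigma_2.\tag{5}$$

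**Step 4: Conclusion.** Multiply (3) by four and insert (4) and (5):
$$3Tg(x_{T+1})\le\frac{3\|x_1-y\|^2}{2\eta}+4\mu\log m-\Big(\frac12-6L\eta\Big)\eta\Sigma_1-\Big(\frac1{10}-\frac{L\eta}4\Big)\eta\Sigma_2.$$
Both parentheses are nonnegative because $L\eta\le1/12$. Divide by $3T$ and use $20/3\le7$. ∎

### A.3. Proof of Theorem 3.3

Assume $\inf g=0$ by a common shift. Write $\beta=4L\eta\le1/3$ and $\mu=8L\eta^2G^2$, and define $d_t$ as in A.2. The weights have total mass $s_t=1-(1-\beta)^t\le1$. In this proof, let
$$\Sigma_1=\sum_{t=1}^T\|d_t\|^2,\qquad\Sigma_2=\sum_{t=1}^T\|d_t-d_{t-1}\|^2,\qquad\delta'=\delta+\mu\log m.$$

**Step 1: Small Weighted Gradients.** Apply Lemma A.1 with $a=\ell_t$, $b=2\ell_t-\ell_{t-1}$ and $c=\ell_{t+1}$. We may take
$$u_i=-\eta\langle\nabla F_i(x_t),d_t-d_{t-1}\rangle,\qquad|r_i|\le\tfrac{L\eta^2}2\big(\|d_t\|^2+\|d_{t-1}\|^2\big).$$
Summing gives
$$g(x_{T+1})\le\delta'+\sum_t\langle p_t,\ell_{t+1}-\ell_t\rangle+2L\eta^2\Sigma_1+\frac{\Sigma_2}{16L}.$$
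Let $v_t=\nabla F_{w_{t-1}}(x_t)-d_{t-1}$, so that $\|v_t\|\le L\eta\|d_{t-1}\|$. The weight update gives
$$\nabla F_{p_t}(x_t)=d_t+\frac{1-\beta}\beta(d_t-d_{t-1}-v_t).$$
We have $\sum_t\langle d_t-d_{t-1},d_t\rangle\ge\Sigma_2/2$ and $\sum_t\|d_{t-1}\|\|d_t\|\le\Sigma_1$. Smoothness therefore yields
$$\sum_t\langle p_t,\ell_{t+1}-\ell_t\rangle\le-\Big(\frac34-\frac{L\eta}2\Big)\eta\Sigma_1-\frac{\Sigma_2}{12L}.$$
Since $\frac34-\frac52L\eta\ge\frac12$, we conclude that
$$g(x_{T+1})+\frac\eta2\Sigma_1\le\delta'.\tag{6}$$

**Step 2: Weights on Nearly Worst Objectives.** Define $q_t=s_tg(x_t)-\langle w_t,\ell_t\rangle\ge0$. Since $g\ge0$,
$$q_t\le\big(g(x_t)-\langle p_t,\ell_t\rangle\big)+\langle p_t-w_t,\ell_t\rangle.$$
The softmax satisfies $\langle\sigma_\mu(b),b\rangle\ge\max_ib_i-\mu\log m$. The first term is thus at most
$$\mu\log m+2\eta G\|d_{t-1}\|\le\mu(1+\log m)+\frac{\|d_{t-1}\|^2}{8L}.$$
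For the second, use $\beta(p_t-w_t)=(1-\beta)(w_t-w_{t-1})$ and $w_0=0$:
$$\begin{aligned}\sum_t\langle p_t-w_t,\ell_t\rangle&=\frac{1-\beta}\beta\Big(\sum_t\langle w_t,\ell_t-\ell_{t+1}\rangle+\langle w_T,\ell_{T+1}\rangle\Big)\\&\le\frac1\beta\Big(\frac{25}{24}\eta\Sigma_1+g(x_{T+1})\Big).\end{aligned}$$
Because $1/(8L)=\eta/(2\beta)$, inequality (6) implies $\sum_tq_t\le T\mu(1+\log m)+4\delta'/\beta$. Applying (6) once more,
$$\sum_t\big(Lq_t+\|d_t\|^2\big)\le TL\mu(1+\log m)+\frac{3\delta'}\eta.\tag{7}$$

**Step 3: Stationarity.** For $t>T/2\ge1/\beta$ we have $s_t\ge1/2$. Let $\hat x$ minimize the $L$-strongly convex function $g+L\|\cdot-x_t\|^2$, and put $\zeta=\|x_t-\hat x\|$. Strong convexity gives $g(x_t)\ge g(\hat x)+\frac32L\zeta^2$. On the other hand,
$$g(\hat x)\ge F_{w_t/s_t}(\hat x)\ge g(x_t)-2q_t-2\|d_t\|\zeta-\frac L2\zeta^2.$$
Thus $L\zeta^2\le2q_t+2\|d_t\|\zeta$. By Young's inequality,
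$$\|\nabla\phi_{1/(2L)}(x_t)\|^2=4L^2\zeta^2\le16\big(Lq_t+\|d_t\|^2\big).$$
Average over $t>T/2$, and use (7) and $1/(\eta T)\le2L$. The result is at most $96\delta/(\eta T)+32L\mu(1+7\log m)$, as claimed. The complexity bound follows from the choice $\eta=\epsilon/(23LG\sqrt{1+7\log m})$. ∎

### A.4. Proofs of Lemma 4.3 and Corollary 5.1

Fix an interval $I=\{s,\dots,t-1\}$ within a block. Expectations are conditional on the start of that block.

**Fixed Share.** The update and Hoeffding's lemma give
$$\log\frac{w_{k+1,i}}{w_{k,i}}\ge\log\Big(1-\frac1K\Big)+\frac{\hat\ell_{k,i}-\langle w_k,\hat\ell_k\rangle}\mu-\frac{U^2}{8\mu^2}.$$
We have $w_{s,i}\ge1/(mK)$, $w_{t,i}\le1$ and $-K\log(1-1/K)\le\log4$. Summing gives
$$\max_i\sum_{k\in I}\big(\hat\ell_{k,i}-\langle w_k,\hat\ell_k\rangle\big)\le\mu\Lambda+\frac{KU^2}{8\mu}=U\sqrt{K\Lambda/2}.$$
Let $Z_i=\sum_{k\in I}(F_i(x_k)-\hat\ell_{k,i})$. Applying Hoeffding's lemma conditionally at each step gives $\mathbb Ee^{Z_i/\mu}\le e^{KU^2/(8\mu^2)}$. By Jensen's inequality,
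$$\mathbb E\max_iZ_i\le\mu\log m+\frac{KU^2}{8\mu}\le U\sqrt{K\Lambda/2}.$$
Finally, $\mathbb E\langle w_k,\hat\ell_k-F(x_k)\rangle=0$. Adding these estimates proves Lemma 4.3. ∎

**Projected Ascent.** Write $\alpha=D/(H\sqrt K)$ and $\zeta_k=\mathbb E[h_k\mid\mathcal H_k]-h_k$. Concavity and nonexpansiveness of the projection give, for every $w\in\mathcal W$,
$$\sum_{k\in I}\big(F_w(x_k)-F_{w_k}(x_k)\big)\le\frac{D^2}{2\alpha}+\frac\alpha2\sum_{k\in I}\|h_k\|^2+D\Big\|\sum_{k\in I}\zeta_k\Big\|+\sum_{k\in I}\langle\zeta_k,w_s-w_k\rangle.$$
The right side does not depend on $w$, and its expectation is at most $2DH\sqrt K$. This is the interval regret bound required for Corollary 5.1. ∎

### A.5. Proof of Theorem 4.4

Condition on the start of the block and call its iterates $x_0,\dots,x_K$. Put $\theta=1/80$, so that $\eta K=\theta\tau$ and $\rho\eta K\le\theta^2$.

Translate the space so that the minimizer defining $\phi_\tau(x_0)$ is $0$. Subtract a constant from all $F_w$ so that $g(0)=0$. With $r=\|x_0\|$, we then have
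$$2\tau\phi_\tau(x_0)=r^2,\qquad\|\nabla\phi_\tau(x_0)\|=r/\tau.$$
Define the finite numbers
$$M=\max_{0\le k\le K}\mathbb E\|x_k\|^2,\qquad A=r^2-\mathbb E\|x_K\|^2,$$
$$\mathcal E=2\eta B+\eta^2G^2K,\qquad Q=5\theta M+\mathcal E/\theta.$$
The progress $A$ may have either sign, but $M+A\ge0$. Also $B\ge0$, since regret over a single step is nonnegative.

For an interval $I=\{s,\dots,t-1\}\subseteq\{0,\dots,K-1\}$ of length $h$, let
$$\bar x_I=\frac1h\sum_{k\in I}x_k,\qquad V_I=\frac1h\sum_{k\in I}\|x_k-\bar x_I\|^2.$$
Then $\bar x_I\in\mathcal X$ and $\mathbb EV_I+\mathbb E\|\bar x_I\|^2\le M$.

**Step 1: Three Interval Inequalities.** Minimality of $0$ gives, for $y\in\mathcal X$,
$$2\tau g(y)\ge r^2-\|y-x_0\|^2\ge-r^2-2\|y\|^2.$$
Since $r^2\le M$,
$$-2\eta h\,\mathbb Eg(\bar x_I)\le3\theta M\frac hK.\tag{8}$$

Let $\xi_k=d_k-\bar d_k$. Nonexpansiveness of the projection, Assumption 4.1 and $F_{w_k}\le g$ give, for all $y\in\mathcal X$,
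$$\begin{aligned}\|x_{k+1}-y\|^2-\|x_k-y\|^2\le{}&2\eta\big(g(y)-F_{w_k}(x_k)\big)+\rho\eta\|x_k-y\|^2\\&+2\eta\langle\xi_k,y-x_k\rangle+\eta^2\|d_k\|^2.\end{aligned}$$
This holds on every sample path, so $y$ may depend on the whole block. By weak convexity and Jensen's inequality,
$$\max_w\frac1h\sum_{k\in I}F_w(x_k)\ge g(\bar x_I)-\frac\rho2V_I.$$
Furthermore,
$$V_I+\frac1h\sum_{k\in I}\|x_k-y\|^2=2V_I+\|\bar x_I-y\|^2\le2\big(V_I+\|\bar x_I\|^2+\|y\|^2\big).$$
Sum the one-step inequality over $I$ and take expectations. Use the regret bound, the last two displays, and $\mathbb E\langle\xi_k,x_k\rangle=0$. For square-integrable $y\in\mathcal X$, this gives
$$\begin{aligned}\mathbb E\|x_t-y\|^2-\mathbb E\|x_s-y\|^2\le{}&2\eta h\,\mathbb E\big[g(y)-g(\bar x_I)\big]+2\theta^2\big(M+\mathbb E\|y\|^2\big)\frac hK\\&+\mathcal E+2\eta\,\mathbb E\Big\langle\sum_{k\in I}\xi_k,\,y\Big\rangle.\end{aligned}$$
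Taking $y=0$,
$$\mathbb E\|x_t\|^2-\mathbb E\|x_s\|^2\le-2\eta h\,\mathbb Eg(\bar x_I)+2\theta^2M\frac hK+\mathcal E.\tag{9}$$

Now let $y$ be the mean of the iterates over any fixed interval in the block. Then $\mathbb E\|y\|^2\le M$. The $\xi_k$ are martingale differences, so Cauchy–Schwarz bounds the noise term by
$$2\eta G\sqrt{hM}\le2\sqrt{\mathcal EM}\sqrt{h/K}\le(\theta M+\mathcal E/\theta)\sqrt{h/K}.$$
Using (8), $3\theta+4\theta^2\le4\theta$ and $h/K\le\sqrt{h/K}$, we obtain
$$\mathbb E\|x_t-y\|^2-\mathbb E\|x_s-y\|^2\le2\eta h\,\mathbb Eg(y)+\mathcal E+Q\sqrt{h/K}.\tag{10}$$

**Step 2: Boundedness and a Budget for the Means.** Inequalities (8) and (9) with $s=0$ give $M\le r^2+4\theta M+\mathcal E$. Hence
$$M\le\tfrac{20}{19}(r^2+\mathcal E).\tag{11}$$
Let $N\le K$ be a power of two. Split $\{0,\dots,K-1\}$ into consecutive intervals $I_1,\dots,I_N$ of length $h=K/N$. Summing (9) over them,
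$$\sum_{j=1}^N2\eta h\,\mathbb Eg(\bar x_{I_j})\le A+2\theta^2M+N\mathcal E.\tag{12}$$

**Step 3: The Variance of the Block.** Let $N\ge2$ and $j<N$. Apply (10) with $y=\bar x_{I_j}$ and $t=s+h$, and average over $s\in I_j$. As $t$ then ranges over $I_{j+1}$,
$$\mathbb E\big[\|\bar x_{I_{j+1}}-\bar x_{I_j}\|^2+V_{I_{j+1}}-V_{I_j}\big]\le2\eta h\,\mathbb Eg(\bar x_{I_j})+\mathcal E+Q/\sqrt N.$$
Sum over $j<N$. The variances telescope, and $\mathbb EV_{I_1}\le M$. By (8), omitting the term $j=N$ from (12) costs at most $3\theta M/N\le\frac32\theta M$. Since $\frac32\theta+2\theta^2\le2\theta$,
$$\sum_{j<N}\mathbb E\|\bar x_{I_{j+1}}-\bar x_{I_j}\|^2\le M+A+2\theta M+2N\mathcal E+\sqrt NQ.$$
Let $v(h)=\frac1N\sum_j\mathbb EV_{I_j}$. For adjacent intervals of equal length,
$$V_{I\cup I'}=\tfrac12(V_I+V_{I'})+\tfrac14\|\bar x_I-\bar x_{I'}\|^2.$$
Merging the intervals in $N/2$ pairs therefore gives
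$$v(2h)-v(h)\le\frac{M+A+2\theta M}{2N}+\mathcal E+\frac Q{2\sqrt N}.$$
Sum over $N=2,4,\dots,K$. We have $v(1)=0$, $\sum_N\frac1{2N}\le\frac12$ and $\sum_N\frac1{2\sqrt N}\le\frac54$. Since $M+A\ge0$,
$$v(K)\le\frac{M+A}2+\theta M+J\mathcal E+\frac54Q.\tag{13}$$

**Step 4: Two Bounds on the Envelope.** Let $\bar x$ be the mean of $x_0,\dots,x_{K-1}$. Apply (10) with $y=\bar x$ and $t=K$, and average over $s=0,\dots,K-1$:
$$\mathbb E\|x_K-\bar x\|^2\le v(K)+\eta(K+1)\,\mathbb Eg(\bar x)+\mathcal E+Q.$$
By the definition of the envelope, $2\tau\phi_\tau(x_K)\le2\tau g(\bar x)+\|x_K-\bar x\|^2$. Put $\kappa=\frac1\theta+\frac{K+1}{2K}\in[80,81]$, so that $2\tau+\eta(K+1)=2\eta K\kappa$. Using (12) with $N=1$, and then (13),
$$\begin{aligned}2\tau\,\mathbb E\phi_\tau(x_K)&\le\kappa(A+2\theta^2M+\mathcal E)+\frac{M+A}2+\theta M+(J+1)\mathcal E+\frac94Q\\&\le\Big(\kappa+\frac12\Big)A+\Big(\frac12+15\theta\Big)M+(J+262)\mathcal E.\end{aligned}$$
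Set $\omega=\kappa+\frac12\in[80,82]$. Since $(\frac12+15\theta)\frac{20}{19}<\frac34$, inequality (11) gives
$$2\tau\,\mathbb E\phi_\tau(x_K)\le\omega A+\frac34r^2+(J+263)\mathcal E.\tag{14}$$
Using the point $0$ in the definition of the envelope instead gives
$$2\tau\,\mathbb E\phi_\tau(x_K)\le r^2-A.\tag{15}$$
Add $\omega$ times (15) to (14) and divide by $1+\omega$. The terms in $A$ cancel, leaving
$$2\tau\,\mathbb E\phi_\tau(x_K)\le r^2-\frac{r^2}{332}+4J\mathcal E.$$
Divide by $2\tau$. The theorem follows from $\tau/664\ge\eta K/9$ and $2J\mathcal E/\tau\le\frac J{20}(B/K+\eta G^2)$. ∎

### A.6. Proof of Theorem 4.5

We first compare envelopes with different parameters. Let $\hat x$ be the minimizer defining $\phi_\tau(x)$, and put $u=(x-\hat x)/\tau$. Convexity gives $g(y)\ge g(\hat x)+\langle u,y-\hat x\rangle$ on $\mathcal X$. Add $\|y-x\|^2/(2\tau')$ and minimize the right side over $\mathbb R^n$. This yields
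$$\phi_{\tau'}(x)\ge\phi_\tau(x)-\frac{\tau'-\tau}2\|\nabla\phi_\tau(x)\|^2.\tag{16}$$

Let $y_j=x_{jK+1}$, $\tau_j=80K\eta^{(j)}$ and $\tau_{-1}=\frac{361}{360}\tau_0$. Then
$$\frac{\tau_{j-1}-\tau_j}2=\frac{\tau_j}{720}=\frac{K\eta^{(j)}}9.$$
Theorem 4.4 and (16) therefore give
$$\mathbb E\phi_{\tau_j}(y_{j+1})\le\mathbb E\phi_{\tau_{j-1}}(y_j)+\frac J{20}\Big(\frac BK+\eta^{(j)}G^2\Big).$$
These inequalities telescope. At the start,
$$\phi_{\tau_{-1}}(x_1)\le g(x^*)+\frac{R^2}{160K\eta^{(0)}}.$$
At the end, $(360/361)^{S-1}\le1/K$. Since $g$ is $G$-Lipschitz, on $\mathcal X$ we have
$$g\le\phi_{\tau_{S-1}}+\frac{\tau_{S-1}G^2}2\le\phi_{\tau_{S-1}}+40\eta^{(0)}G^2.$$
Finally, $\sum_j\eta^{(j)}\le361\eta^{(0)}$. Combining these estimates,
$$\mathbb Eg(x_{T+1})-g(x^*)\le\frac{R^2}{160K\eta^{(0)}}+60J\eta^{(0)}G^2+\frac{JSB}{20K}.$$
With $\eta^{(0)}=R/(100G\sqrt{JK})$, the first two terms sum to at most $\frac54GR\sqrt{J/K}$. The bound for Algorithm 2 follows from Lemma 4.3, $K=T/S$ and $J,S=O(\log T)$. ∎
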